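# Optimal Anytime Deterministic Certificates for Robust MCTS under Arbitrary Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust online planner can bound the optimal robust value deterministically from the part of the search tree it has sampled. Massas and Indelman (2026) gave such bounds for rectangular uncertainty sets, with no convergence rate. We strengthen their theorem in three ways. First, we bound the optimal robust value under every uncertainty set, rectangular or not, by the smallest interval that the tree permits. In the rectangular case this interval lies inside theirs and can close after exponentially fewer simulations. Second, under rectangular uncertainty, optimistic search with these bounds is exactly optimal. On every instance, at every budget and for every realization of the samples, no other choice of actions gives a smaller upper bound, and the width of the interval is minimax over rewards. Third, for every uncertainty set, we prove a finite-time bound on the width and a nearly matching lower bound. For homogeneous total-variation models, these bounds determine the exact exponential growth rate of the number of simulations needed for certification.

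## 1 Introduction

Online planning in a Markov decision process (MDP) spends a limited budget on a lookahead from the current state. Monte Carlo Tree Search (MCTS) does so by running simulations from the root and recording them in a partial tree (Kocsis and Szepesvári, 2006). When the simulator may be wrong, a robust MDP evaluates each policy under the least favorable model in an uncertainty set (Iyengar, 2005; Nilim and El Ghaoui, 2005). That model may favor precisely the outcomes that the simulations have missed.

Massas and Indelman (2026) control this effect with deterministic certificates. Their Theorem 1 bounds the robust value of a fixed policy under any uncertainty set. Their main result, Theorem 2, states that under rectangular uncertainty two quantities computed from the tree satisfy
$$\mathcal{LRDB}\le V^*\le \mathcal{URDB},$$
where $V^*$ is the optimal robust value. Their planner, CAR-MCTS, selects the action with the largest $\mathcal{URDB}$ and samples successors from the nominal model. The bounds meet once the tree is complete.

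This leaves open how to certify the optimum without rectangularity, how fast a certificate can tighten, and whether another selection rule would tighten it faster. We address these questions in the simulation model of CAR-MCTS.

**Contributions.**

- We identify the smallest valid interval for $V^*$ on any tree and for any uncertainty set (Theorem 1). On a five-state example it closes after at most two simulations on average, while the earlier interval needs $2^{\Omega(H)}$ at horizon $H$ (Proposition 1).
- Under rectangular uncertainty, we prove that optimistic selection is pathwise optimal, with no constant or logarithmic loss (Theorem 2). The competitor may know all rewards and all future samples.
- For arbitrary uncertainty sets, we bound the width after $N$ simulations by a robust missing mass (Theorem 3). We show that this quantity is nearly optimal for each uncertainty set separately (Theorem 4).
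- We determine the exact exponent of certification for homogeneous total-variation models, both rectangular and coupled (Corollary 2).

## 2 Related Work

The closest work is Massas and Indelman (2026), which builds on the deterministic bounds of Barenboim and Indelman (2023) for nominal POMDPs. The robust planners of Shazman et al. (2026), Dam et al. (2026), and Caduri Kalif and Indelman (2026) have finite-sample guarantees, but these are probabilistic.

Assigning extreme values to unexplored nodes is a standard device. It appears in bounded real-time dynamic programming (McMahan et al., 2005), forward search sparse sampling (Walsh et al., 2010), optimistic planning (Buşoniu and Munos, 2012), and the pseudogames of Zhang and Sandholm (2020). Meggendorfer et al. (2025) propagate two-sided bounds in rectangular robust MDPs. Theorem 1 is an elementary use of this device. Our main results are Theorems 2–4.

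Following the largest upper bound along sampled trajectories goes back to Barto et al. (1995), and Efroni et al. (2019) bound its regret. Zhang and Sandholm (2021) obtain certificates in games from optimistic play and averaged strategies. Theorem 3 uses the same kind of averaging, but their planner steers both players, whereas ours cannot steer nature. Our missing mass resembles the coverage coefficients of Xie et al. (2023).

Theorem 2 is a stochastic and robust counterpart of the optimal efficiency of A\* (Dechter and Pearl, 1985). Its proof couples planners through pre-drawn samples, as is common for bandits (Lattimore and Szepesvári, 2020).

## 3 Preliminaries

The state space is finite, there are $A$ actions, and the horizon is $H$. A history $h=(s_0,a_0,\dots,s_t)$ has depth $t(h)=t\le H-1$. The root is $h_0$, and $has$ denotes $h$ extended by action $a$ and state $s$. Rewards satisfy $r(h,a)\in[r_{\min},r_{\max}]$, and $R=r_{\max}-r_{\min}$.

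A model $P$ assigns a distribution $P(\cdot\mid h,a)$ to each pair with $t(h)<H-1$. The nominal model is $\mathring P$. The uncertainty set $\mathcal P$ is any nonempty set of models. Markov rewards and models are special cases. Our statements about worst-case rewards allow dependence on the history; such rewards are Markov whenever distinct histories end in distinct states.

Policies may be randomized and history-dependent. Write $\pi[h]$ for the product of the action probabilities along $h$, write $P[h]$ for the product of the transition probabilities, and set $\pi[h,a]=\pi[h]\pi(a\mid h)$. The vectors $\pi[\cdot,\cdot]$ form a convex polytope (Koller et al., 1994), and $\sum_h\pi[h]P[h]=H$. Define
$$V(\pi,P;r)=\sum_{h,a}\pi[h,a]P[h]\,r(h,a),\qquad V^\pi(r)=\inf_{P\in\mathcal P}V(\pi,P;r),\qquad V^*(r)=\max_\pi V^\pi(r).$$

As in Massas and Indelman (2026), $\mathcal P$ is *rectangular* if it is a product of local sets $\mathcal P(h,a)$. In that case put
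$$\sigma_{h,a}(f)=\inf_{q\in\mathcal P(h,a)}\sum_s q(s)f(has),$$
with $\sigma_{h,a}=0$ at depth $H-1$. This operator is monotone in $f$. The optimal values satisfy $V^*(h)=\max_a\{r(h,a)+\sigma_{h,a}(V^*)\}$, and a deterministic greedy policy is optimal (Iyengar, 2005).

**Monte Carlo Tree Search.** A simulation starts at the root, selects actions, and draws successors from $\mathring P$ until the horizon. Visiting $h$ reveals $r(h,\cdot)$. The visited histories form a *tree*, meaning a prefix-closed set.

We generate the draws in advance. A *table* $\xi$ holds, for each $(h,a)$, an independent infinite list of independent draws from $\mathring P(\cdot\mid h,a)$. The $i$-th selection of $a$ at $h$ uses the $i$-th entry. This does not change the law of any planner.

We use two classes of competitors.

- $\mathfrak T_n(\xi)$ is the set of all trees that $n$ simulations can produce on $\xi$, under any choice of actions.
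- A *rule* follows in simulation $i$ a policy $\pi_i$ that may depend on the whole instance, on earlier simulations and on private randomness, but not on unread entries of $\xi$.

UCT and CAR-MCTS are rules. Cutting a simulation short or discarding nodes only shrinks the tree, so we do not treat these options separately.

## 4 Completed Robust MDP

### 4.1 Reward Completions

For a tree $T$, let $r_T^+$ and $r_T^-$ agree with $r$ on $T$ and equal $r_{\max}$ and $r_{\min}$, respectively, elsewhere. Define
$$U_T=V^*(r_T^+),\qquad L_T=V^*(r_T^-),\qquad U_T^\pi=V^\pi(r_T^+),\qquad L_T^\pi=V^\pi(r_T^-).$$
We write $U_T(r)$ and $L_T(r)$ when the reward varies. Since
$$V(\pi,P;r_T^+)=Hr_{\max}-\sum_{h\in T}\sum_a\pi[h,a]P[h]\,\bigl(r_{\max}-r(h,a)\bigr),$$
and similarly for $r_T^-$, these bounds use only the rewards on $T$ and the projection of $\mathcal P$ onto $T$.

Under rectangular uncertainty they are computed recursively. For $h\notin T$ we have $U_T(h)=(H-t(h))r_{\max}$, and for $h\in T$,
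$$U_T(h,a)=r(h,a)+\sigma_{h,a}(U_T),\qquad U_T(h)=\max_aU_T(h,a).\tag{1}$$
The recursion for $L_T$ uses $r_{\min}$ instead. For a deterministic $\pi$, replacing the maximum by the action $\pi(h)$ gives $U_T^\pi(h)$ and $L_T^\pi(h)$.

### 4.2 Optimistic Selection

Our planner, **EC-MCTS** (*Exact-Certificate MCTS*), starts from $T_0=\emptyset$. In simulation $i$ it follows a policy $\pi_i$ maximizing $U^\pi_{T_{i-1}}$, and it adds the visited histories to obtain $T_i$. We abbreviate $U_i=U_{T_i}$ and $L_i=L_{T_i}$.

Under rectangular uncertainty we always use the following maximizer. On reaching $h$, add $h$ to the tree and select an action with the largest $U_T(h,a)$, breaking ties in a fixed order.

## 5 Anytime Deterministic Guarantees

We begin with a fixed tree. We then compare all trees of the same budget, and finally bound the width as a function of the budget.

### 5.1 Fixed-Tree Guarantees

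**Theorem 1 (Exact optimal robust value bounds).** *For every uncertainty set and every tree $T$,*
$$\{V^*(r'):\ r'=r\text{ on }T\}=[L_T,U_T],$$
*and these intervals are nested as $T$ grows. The same holds if the maximum defining $V^*$ is restricted to deterministic policies or to a single policy. For a single policy, the interval is contained in that of Massas and Indelman (2026, Theorem 1). Under rectangular uncertainty, at every $h\in T$,*
$$\mathcal{LRDB}_T(h)\le L_T(h)\le V^*(h)\le U_T(h)\le\mathcal{URDB}_T(h).$$

See Appendix A.1 for the proof. A policy maximizing $L_T^\pi$ has robust value at least $L_T$, so the width $U_T-L_T$ also bounds its suboptimality.

### 5.2 Pathwise Optimality Guarantees

**Theorem 2 (Pathwise optimality).** *Let $\mathcal P$ be rectangular. Fix any reward $r$, any table $\xi$ and any $n\ge1$.*

*(i) For every $T\in\mathfrak T_n(\xi)$ there is a deterministic policy $\pi$ such that*
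$$L_T^\pi\le L_n\le V^*\le U_n\le U_T^\pi\le U_T\le \mathcal{URDB}_T(h_0).$$
*In particular, $U_n=\min_{T\in\mathfrak T_n(\xi)}U_T$.*

*(ii) There is a reward $r'$, equal to $r$ on everything EC-MCTS has observed, such that*
$$[L_n,U_n]\subseteq[L_T(r'),U_T(r')]\qquad\text{for every }T\in\mathfrak T_n(\xi).$$
*Consequently,*
$$\sup_r\,(U_n-L_n)=\sup_r\ \min_{T\in\mathfrak T_n(\xi)}\bigl(U_T(r)-L_T(r)\bigr).$$

See Appendix A.2 for the proof. EC-MCTS does not use $n$, so it is optimal at all budgets simultaneously. For each threshold $\theta$, it proves $V^*\le\theta$ as early as any choice of actions can. Moreover, its interval for the *optimal* value fits inside a *fixed-policy* interval of each competing tree. By (ii), no competitor can guarantee an improvement of either endpoint over the rewards consistent with the observations.

One cannot replace $L_T^\pi$ by $L_T$ in (i), for any planner that learns rewards by visiting them. To see this, take deterministic transitions and reward $r_{\max}$ before the last stage. At the last stage, give $r_{\max}$ to one uniformly random history and $r_{\min}$ to the others. One informed simulation closes the interval, but $n$ uninformed simulations find that history with probability at most $n/A^{H-1}$.

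### 5.3 Finite-Time Guarantees

We now drop rectangularity. For $D\le H$ and $m>0$, define the *robust missing mass*
$$M_D(m)=\sup_{P\in\mathcal P}\ \max_\pi\sum_{h:\,t(h)<D}P[h]\min\Bigl\{\pi[h],\frac1{m\mathring P[h]}\Bigr\},\qquad \frac10=\infty .$$
Each history is weighted by its probability under $(\pi,P)$. The weight is divided by the expected number of visits in $m$ nominal simulations of $\pi$, whenever that number exceeds one. For $N\ge1$ and $\delta\in(0,1)$, put
$$\lambda=3+\ln(NH/\delta).$$

**Theorem 3 (Finite-time tightening).** *For every uncertainty set and every reward, EC-MCTS satisfies the following.*

*(i) With probability at least $1-\delta$,*
$$U_N-L_N\le R\,M_H(N/\lambda).$$

*(ii) Let $\mu$ be any policy and $n\ge 1$. Let $T=\{h:n\mu[h]\mathring P[h]\ge1\}$ be the tree of histories that $n$ simulations of $\mu$ visit at least once in expectation. Then*
$$\mathbb E\,(U_N-U_T)_+\le RHn/N .$$

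See Appendix A.4 for the proof. The certificate is valid on every run, and $\delta$ concerns only its width. The factor $\lambda$ does not depend on the number of states or on $\mathcal P$.

**Theorem 4 (Lower bound for every uncertainty set).** *Let $A\ge2$ and $K\ge1$, and suppose $d=\lceil\log_A\lambda\rceil<H$. For every $\mathring P$ and $\mathcal P$ there is a reward such that, for every rule, the tree $T$ built in $N$ simulations satisfies*
$$U_T-L_T\ge R\,\bigl(M_{H-d}(KN)-H/K\bigr)$$
*with probability at least $1-\delta$.*

See Appendix A.5 for the proof. Unlike in Theorem 2(ii), the reward is fixed before the samples are drawn. By Theorem 1, the lower bound applies to every certificate that is valid for all rewards consistent with the tree.

To compare Theorems 3 and 4, let $m_D(\varepsilon)=\inf\{m:M_D(m)\le\varepsilon\}$ for $0<\varepsilon\le H$, and let $\delta<1/2$. To obtain width $R\varepsilon$ on every reward with probability $1-\delta$,
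$$N>\lambda\,m_H(\varepsilon)\ \text{ is sufficient,}\qquad N\ge\frac{\varepsilon}{H}\,m_{H-d}(2\varepsilon)\ \text{ is necessary.}$$
The two horizons differ by only $d=O(\log\lambda)$ stages.

## 6 Algorithm

Algorithm 1 gives the rectangular form of EC-MCTS.

**Algorithm 1: EC-MCTS**

1. Set $T\leftarrow\emptyset$.
2. Repeat until interrupted:
   1. Start at $h_0$. At each history $h$, add $h$ to $T$ and select the first action maximizing $U_T(h,a)$. Unless $t(h)=H-1$, draw a successor from $\mathring P$ and continue from it.
   2. Update $U_T$ and $L_T$ backward along the path using (1).
3. Return $[L_T,U_T]$ and a policy that is greedy for $L_T$.

All unsampled successors share one value in (1). For total-variation (TV) sets, the aggregated backup of Massas and Indelman (2026, Appendix B) therefore applies, and costs $O(b\log b)$ for $b$ sampled successors. Without rectangularity, choosing $\pi_i$ is a concave maximization on the tree, whose objective requires minimizing over the projected uncertainty set. Non-rectangular evaluation is intractable in general (Wiesemann et al., 2013), so in that case we bound simulations only.

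**Root-action certification.** An action $a^*$ is certified when $L_T(h_0,a^*)>\max_{a\ne a^*}U_T(h_0,a)$. The *top-two variant* of Algorithm 1 inserts the root at the start and works in rounds. Each round runs one simulation through each of the two root actions with the largest upper bounds. Below the root, nothing changes. Call $a$ *unpruned* at $h$ if $U_T(h,a)\ge L_T(h)$.

**Corollary 1 (Certification time).** *Let $\mathcal P$ be rectangular and $A\ge2$. Suppose that some $T\in\mathfrak T_n(\xi)$ satisfies $L_T^\pi>\max_{a\neq a^*}U_T(h_0,a)$ for every deterministic $\pi$ that starts with $a^*$ and uses unpruned actions at the other nodes of $T$. Then, on $\xi$, the top-two variant certifies $a^*$ within $2n$ simulations.*

See Appendix A.7 for the proof.

## 7 Results

We apply the theorems to two families of models; both comparisons are analytical. As in the experiments of Massas and Indelman (2026), the TV sets preserve the nominal support.

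**The exact rate under total variation.** Suppose that every nominal row is a relabeling of one positive probability vector $p$. Let $\operatorname{Ent}(p)=-\sum_ip_i\ln p_i$, and fix $A\ge2$ and $0\le\rho\le p_{\max}$. Consider two uncertainty sets, each with an exponent $c$.

| Uncertainty set | Exponent $c$ |
|---|---|
| Rectangular: every row is within TV distance $\rho$ of its nominal row | $\ln A+\operatorname{Ent}(p)+\rho\ln(p_{\max}/p_{\min})$ |
| Coupled: $\sum_t\rho_t\le\rho$, where $\rho_t$ is the largest TV deviation of a row at stage $t$ | $\ln A+\operatorname{Ent}(p)$ |

**Corollary 2 (Optimal rate).** *In both cases, the least width that a rule can guarantee for every reward, with probability $2/3$ after $N$ simulations, is*
$$R\Bigl(H-\frac{\ln N}{c}\Bigr)_+\pm O\bigl(R\sqrt H\bigr).$$
*EC-MCTS attains this rate. The implied constant depends only on $A$, $p$ and $\rho$.*

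See Appendix A.8 for the proof. For fixed $\varepsilon\in(0,1)$, width $\varepsilon HR$ thus takes $\exp((1-\varepsilon)cH\pm O(\sqrt H))$ simulations. The coupled set has the same exponent as the nominal MDP. Passing to its rectangular hull costs exponentially more simulations whenever $\rho>0$ and $p$ is not uniform.

**Comparison with the earlier certificates.** The correction term in $\mathcal{URDB}$ charges for the largest unsampled mass under any admissible continuation model. This charge remains even after another model has been shown to be the worst case.

**Proposition 1 (Exponential separation).** *For $H\ge3$ and $\rho\in(0,1/2]$, there is a five-state robust MDP with rectangular TV radius $\rho$ and reward range $[0,1]$ with the following properties. After $n\ge1$ simulations, $U_n=L_n$ with probability at least $1-\rho^n$. On every tree produced by $n$ simulations,*
$$\mathcal{URDB}_T(h_0)-\mathcal{LRDB}_T(h_0)\ge2\rho\,(H-5-\log_2n).$$

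See Appendix A.9 for the proof.

## 8 Conclusion

Reward completions give exact deterministic certificates for the optimal robust value under any uncertainty set. Optimistic selection tightens them optimally on every sample path when the set is rectangular, and at a nearly minimax rate in general. These optimality statements concern tree planners that simulate the nominal model from the root. They do not cover planners that restart at interior nodes, choose successors, or merge equal states. Whether the factor $H/\varepsilon$ and the horizon shift $d$ can be removed from the general lower bound remains open.

## A Mathematical Analysis and Proofs

### A.1 Proof of Theorem 1 (Exact optimal robust value bounds)

For each of the stated policy classes, $V^*$ is nondecreasing in the reward and $H$-Lipschitz in the supremum norm. If $r'=r$ on $T$, then $r_T^-\le r'\le r_T^+$, so $V^*(r')\in[L_T,U_T]$. By continuity, every point of this interval is attained on the segment from $r_T^-$ to $r_T^+$. Enlarging $T$ raises $r_T^-$ and lowers $r_T^+$, which gives the nesting.

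Fix $\pi$. Let $f(P)$ be the expected reward collected inside $T$, and let $e(P)$ be the expected number of stages spent outside $T$. Then
$$U_T^\pi=\inf_P(f+r_{\max}e)\le\inf_Pf+\sup_P(r_{\max}e),$$
$$L_T^\pi=\inf_P(f+r_{\min}e)\ge\inf_Pf+\inf_P(r_{\min}e).$$
The right-hand sides are the endpoints in Theorem 1 of Massas and Indelman (2026).

For the last claim, set $\mathcal{URDB}_T(h)=(H-t(h))r_{\max}$ and $\mathcal{LRDB}_T(h)=(H-t(h))r_{\min}$ outside $T$. On $T$, both are maxima of their action values, and at depth $H-1$ those action values equal the reward. Lemma 5 of Massas and Indelman (2026) states, in our notation, that for $h\in T$,
$$\mathcal{URDB}_T(h,a)\ge r(h,a)+\sigma_{h,a}(\mathcal{URDB}_T),\qquad \mathcal{LRDB}_T(h,a)\le r(h,a)+\sigma_{h,a}(\mathcal{LRDB}_T).$$
Since $\sigma_{h,a}$ is monotone, comparison with (1) and backward induction finish the proof. ∎

### A.2 Proof of Theorem 2 (Pathwise optimality)

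**Definitions and lemma.** Fix $\xi$. From its arrival at $h$ onward, a simulation of EC-MCTS reads and changes only the subtree of $h$. The state of that subtree after $i$ completed visits therefore depends only on $i$. We define it for all $i\ge0$ by starting simulations at $h$.

Let $u_h(i)$ and $\ell_h(i)$ be the upper and lower bounds at $h$ after $i$ visits. Let $n_{has}(i)$ count the occurrences of $s$ among the first $i$ entries of the list for $(h,a)$. After $i$ selections of $a$ at $h$, the upper bound of that action is
$$u_{h,a}(i)=r(h,a)+\sigma_{h,a}\bigl(has\mapsto u_{has}(n_{has}(i))\bigr),\tag{2}$$
and $\ell_{h,a}(i)$ is defined in the same way. The subtrees grow with $i$, so all the sequences $u$ are nonincreasing and all the sequences $\ell$ are nondecreasing.

Fix simulations that produce $T\in\mathfrak T_n(\xi)$, and let $k(h)$ and $k(h,a)$ be their visit and selection counts. Then
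$$k(h_0)=n,\qquad \sum_ak(h,a)=k(h),\qquad k(has)=n_{has}(k(h,a)),\qquad T=\{h:k(h)\ge1\}.\tag{3}$$

**Lemma 1.** *There is a deterministic policy $\pi$ such that, for every history $h$,*
$$u_h(k(h))\le U_T^\pi(h)\qquad\text{and}\qquad\ell_h(k(h))\ge L_T^\pi(h).$$

**Proof of (i).** At the root, Lemma 1 gives $L_T^\pi\le L_n$ and $U_n\le U_T^\pi$. The other inequalities follow from Theorem 1 and the definition of $U_T$. The minimum is attained because $T_n\in\mathfrak T_n(\xi)$.

**Proof of (ii).** Let $r'=r^-_{T_n}$. During its first $n$ simulations, EC-MCTS reads only rewards on $T_n$. On $r'$ it therefore makes the same choices and obtains the same $U_n$. Applying (i) to $r'$ gives $U_T(r')\ge U_n$ for every $T\in\mathfrak T_n(\xi)$. Also, $L_T(r')\le V^*(r')=L_n$. This proves the inclusion, and hence "$\le$" in the minimax identity. The reverse inequality holds because $T_n\in\mathfrak T_n(\xi)$ for every reward. ∎

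### A.3 Proof of Lemma 1

We construct $\pi$ by backward induction on depth. If $h\notin T$, then $k(h)=0$, and both claims are equalities for any choice of $\pi(h)$.

Let $h\in T$. Let $\nu_a(i)$ be the number of times EC-MCTS selects $a$ in its first $i$ visits to $h$. Consider the first visit, say number $i+1$, at which it selects an action $a$ with $\nu_a(i)=k(h,a)$. Such a visit exists because the counts $k(h,\cdot)$ are finite. Set $\pi(h)=a$.

By minimality, $\nu_b(i)\le k(h,b)$ for every action $b$. Summing over $b$ gives $i\le k(h)$. Monotonicity and the greedy choice at visit $i+1$ yield
$$u_h(k(h))=\max_bu_{h,b}\bigl(\nu_b(k(h))\bigr)\le\max_bu_{h,b}(\nu_b(i))=u_{h,a}(k(h,a)).$$
Since $\nu_a(k(h))\ge\nu_a(i)=k(h,a)$, we also have
$$\ell_h(k(h))\ge\ell_{h,a}\bigl(\nu_a(k(h))\bigr)\ge\ell_{h,a}(k(h,a)).$$

By (2) and (3), the two right-hand sides are backups of the child values $u_{has}(k(has))$ and $\ell_{has}(k(has))$. The induction hypothesis and monotonicity of $\sigma_{h,a}$ give
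$$u_{h,a}(k(h,a))\le r(h,a)+\sigma_{h,a}(U_T^\pi)=U_T^\pi(h),$$
$$\ell_{h,a}(k(h,a))\ge r(h,a)+\sigma_{h,a}(L_T^\pi)=L_T^\pi(h).$$
At depth $H-1$ there are no children, and the last two lines hold with equality. This starts the induction. ∎

### A.4 Proof of Theorem 3 (Finite-time tightening)

**Definitions and lemma.** Consider any rule, with trees $T_i$ and with visit counts $k_i(h)$ after $i$ simulations. Given the past, simulation $i$ visits $h$ with probability $x_i(h)=\pi_i[h]\mathring P[h]$. Put
$$S_i(h)=\sum_{l\le i}x_l(h),\qquad\tau(h)=\sum_{i\le N}x_i(h)\,\mathbf 1\{h\notin T_{i-1}\}.$$

**Lemma 2.** *For every $h$, $\mathbb E\,\tau(h)\le1$. Each of the following events has probability at least $1-\delta$:*

*(a) $\tau(h)\le\lambda$ for all $h$;*

*(b) $k_N(h)<\lambda$ for all $h$ with $S_N(h)\le1$.*

**Proof of (i).** Work on event (a). Let $\bar\pi$ be a policy with $\bar\pi[h,a]=\frac1N\sum_i\pi_i[h,a]$. The rewards $r^+_{T_{i-1}}$ and $r^-_{T_N}$ agree on $T_{i-1}$ and differ by at most $R$ elsewhere. Hence, for every $P\in\mathcal P$ and $i\le N$,
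$$U_N\le U_{i-1}\le V(\pi_i,P;r^+_{T_{i-1}})\le V(\pi_i,P;r^-_{T_N})+R\sum_{h\notin T_{i-1}}P[h]\pi_i[h].$$
For each $h$,
$$\frac1N\sum_i\pi_i[h]\mathbf 1\{h\notin T_{i-1}\}\le\min\Bigl\{\bar\pi[h],\frac{\lambda}{N\mathring P[h]}\Bigr\}.$$
Averaging over $i$ therefore gives
$$U_N\le V(\bar\pi,P;r^-_{T_N})+R\,M_H(N/\lambda).$$
Event (a) does not depend on $P$. We may thus take the infimum over $P$ and use $L^{\bar\pi}_{T_N}\le L_N$.

**Proof of (ii).** Let $\mathcal Q$ be the closed convex hull of the vectors $(P[h])_h$ for $P\in\mathcal P$. Extend $V$ linearly to $\mathcal Q$; this leaves all robust values unchanged. By the minimax theorem, there is $Q\in\mathcal Q$ with $V(\pi,Q;r_T^+)\le U_T$ for every $\pi$.

We have $r^+_{T_{i-1}}-r^+_T\le R\,\mathbf 1\{h\in T\setminus T_{i-1}\}$ and $U_N\le V(\pi_i,Q;r^+_{T_{i-1}})$. Hence
$$(U_N-U_T)_+\le R\sum_{h\in T}Q[h]\pi_i[h]\mathbf 1\{h\notin T_{i-1}\}.$$
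Sum over $i$ and take expectations. Since $Q$ and $T$ are not random and $\mathbb E\,\tau(h)\le1$,
$$N\,\mathbb E(U_N-U_T)_+\le R\sum_{h\in T}\frac{Q[h]}{\mathring P[h]}\le Rn\sum_hQ[h]\mu[h]=RnH.\qquad∎$$

### A.5 Proof of Theorem 4 (Lower bound for every uncertainty set)

We construct losses that every policy must incur under one admissible model. We then show that, for any rule, some policy encounters none of them inside the sampled tree.

Let $D=H-d$. Choose $P\in\mathcal P$ that attains the supremum in $M_D(KN)$ to within $d/K$. Put $b_h=1/(N\mathring P[h])\in(0,\infty]$. In Steps 1–3, only histories of depth less than $D$ are considered.

**Step 1: a saddle point.** Let $y_h$ range over $[0,1]$, with $y_h=1$ fixed when $b_h=\infty$, and use $0\cdot\infty=0$. The function
$$F(\mu,y)=\sum_hP[h]\bigl(y_h\mu[h]+(1-y_h)b_h\bigr)$$
is affine in $y$ and in the vector of the policy $\mu$. Both range over compact convex sets, so there is a saddle point $(\mu,y)$. Because $y$ minimizes $F(\mu,\cdot)$,
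$$\mu[h]<b_h\Rightarrow y_h=1,\qquad\mu[h]>b_h\Rightarrow y_h=0\tag{4}$$
whenever $P[h]>0$. The remaining coordinates do not affect $F$, so we reset them to satisfy (4) as well.

**Step 2: all policies have the same loss.** Let $J(\pi)=\sum_hP[h]\pi[h]y_h$. This is the value of $\pi$ in an ordinary MDP with model $P$, horizon $D$ and reward $y$. By the saddle-point property, $\mu$ is optimal in this MDP. If $v$ and $q$ are its optimal value and action-value functions, telescoping gives
$$J(\mu)-J(\pi)=\sum_{h,a}P[h]\pi[h,a]\bigl(v(h)-q(h,a)\bigr).\tag{5}$$

We claim that $q(h,a)=v(h)$ whenever $P[h]>0$. If $\mu[h,a]>0$, this follows from (5) with $\pi=\mu$, since all terms are nonnegative. If $\mu[h,a]=0$, then every history $g$ below $(h,a)$ has $\mu[g]=0<b_g$, and so $y_g=1$. The action $a$ then earns the largest possible reward at all later stages, and again $q(h,a)=v(h)$.

Thus $J(\pi)$ has the same value $J$ for all $\pi$.

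**Step 3: the loss is large.** By (4), $y_h<1$ implies $b_h\le\mu[h]$. Hence, for every $\pi$,
$$\sum_hP[h]\min\{\pi[h],b_h/K\}\le\sum_hP[h]\bigl(y_h\pi[h]+(1-y_h)b_h/K\bigr)\le J+D/K.$$
By the choice of $P$, it follows that $J\ge M_D(KN)-H/K$.

**Step 4: the reward.** Set $r(h,a)=r_{\max}$ if $t(h)<d$. Otherwise set $r(h,a)=r_{\max}-Ry_g$, where $g$ is the ancestor $d$ levels above $h$. Then $V(\pi,P;r)=Hr_{\max}-RJ$ for all $\pi$. Therefore, on every tree,
$$L_T\le V^*(r)\le Hr_{\max}-RJ.\tag{6}$$

**Step 5: a policy with no observed loss.** Fix a rule and work on event (b) of Lemma 2. Let $z[h]=\sum_i\pi_i[h]$ and $z[h,a]=\sum_i\pi_i[h,a]$. We define a deterministic policy $\pi$ in two phases.

The first phase maintains $z[h]\le N\mu[h]$, which holds at the root. Since $\sum_az[h,a]=z[h]$ and $\sum_a\mu[h,a]=\mu[h]$, some action satisfies $z[h,a]\le N\mu[h,a]$. Selecting it preserves the inequality at every successor.

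The second phase begins at the first history $g$ on the path with $t(g)<D$ and $y_g>0$, if there is one. By (4), $\mu[g]\le b_g$, so
$$S_N(g)=z[g]\mathring P[g]\le N\mu[g]\mathring P[g]\le1.$$
Hence $k_N(g)<\lambda\le A^d$. From $g$ onward, $\pi$ selects an action that the rule has tried least often. Each step divides the visit count by at least $A$. Every history consistent with $\pi$ that lies $d$ or more levels below $g$ is therefore outside $T$.

A history has reward below $r_{\max}$ only if it lies at least $d$ levels below the first such $g$ on its path. Thus $r_T^+=r_{\max}$ at every history consistent with $\pi$, whatever the model. It follows that $U_T=Hr_{\max}$. Together with (6) and Step 3, this proves the theorem. ∎

### A.6 Proof of Lemma 2

Fix $h$ and omit it from the notation. The $i$-th term of $\tau$ is the conditional probability that the first visit to $h$ occurs in simulation $i$. Hence $\mathbb E\,\tau=\Pr(h\in T_N)\le1$.

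**(a)** The process $Z_i=\mathbf 1\{h\notin T_i\}e^{S_i}$ is a nonnegative supermartingale, because $(1-x)e^x\le1$. Let $\eta$ be the least $i<N$ with $S_{i+1}\ge1$, or $\infty$ if there is none. This is a stopping time, since $S_{i+1}$ is known before simulation $i+1$. When $\eta$ is finite, $Z_\eta\le e$.

If $\tau>\lambda$, then some $i\le N$ has $h\notin T_{i-1}$ and $S_i>\lambda$. For this $i$ we have $i-1\ge\eta$ and $Z_{i-1}>e^{\lambda-1}$. The maximal inequality for nonnegative supermartingales, applied from time $\eta$, gives
$$\Pr(\tau>\lambda)\le e^{2-\lambda}\Pr(S_N\ge1)\le e^{2-\lambda}\,\mathbb ES_N.$$
Since $\sum_hS_N(h)=NH$, the sum of these probabilities over $h$ is at most $NHe^{2-\lambda}\le\delta$.

**(b)** Now let $\eta$ be the first simulation that visits $h$. For $i\ge\eta$, the process
$$\exp\bigl(k_i-1-(e-1)(S_i-S_\eta)\bigr)$$
is a supermartingale starting at $1$, because $1+(e-1)x\le e^{(e-1)x}$. If $k_N\ge\lambda$ and $S_N\le1$, its final value is at least $e^{\lambda-e}$. This event therefore has probability at most $e^{e-\lambda}\Pr(h\in T_N)$. Since $|T_N|\le NH$, the sum over $h$ is at most $NHe^{e-\lambda}\le\delta$. ∎

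### A.7 Proof of Corollary 1 (Certification time)

Use the notation of Appendix A.2. Put $k_a=k(h_0,a)$ and $\theta=\max_{a\ne a^*}U_T(h_0,a)$. Take the policy $\pi$ of Lemma 1 and change its root action to $a^*$. At every other $h\in T$,
$$U_T(h,\pi(h))\ge U_T^\pi(h)\ge u_h(k(h))\ge V^*(h)\ge L_T(h).$$
Thus $\pi$ uses unpruned actions, and $L_T^\pi>\theta$ by assumption.

Applying Lemma 1 to the children of the root gives
$$u_{h_0,a}(k_a)\le\theta\quad(a\ne a^*),\qquad\ell_{h_0,a^*}(k_{a^*})>\theta.$$
In particular, $a^*$ is the unique optimal action, and its upper bound always exceeds $\theta$.

Consider a round that starts without a certificate. There are two cases.

- Some $a\ne a^*$ has upper bound above $\theta$. The highest-ranked such action is among the top two, and it has been selected fewer than $k_a$ times.
- No such action exists. Then $a^*$ ranks first, and its lower bound is at most $\theta$. So it has been selected fewer than $k_{a^*}$ times.

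In both cases the round increases $\sum_a\min\{\text{selections of }a,\ k_a\}$. This sum is at most $n$, so there are at most $n$ such rounds. ∎

### A.8 Proof of Corollary 2 (Optimal rate)

Along a trajectory of $(\pi,P)$, let $Y_t=-\ln(\pi[h_t]\mathring P[h_t])$. Then
$$M_D(m)=\sup_{\pi,P}\ \mathbb E^{\pi,P}\sum_{t<D}\min\{1,e^{Y_t}/m\}.$$
Let $\kappa=\ln(p_{\max}/p_{\min})$. Changing a distribution by $\rho_t$ in TV changes the mean of a function by at most $\rho_t$ times its range. The conditional mean of $Y_{t+1}-Y_t$ is therefore at most $\ln A+\operatorname{Ent}(p)+\rho_t\kappa$. Its conditional second moment is bounded by a constant, since $x\ln^2x$ is bounded on $[0,1]$.

Let $Z$ be the maximum absolute value of the martingale part of $Y$. Doob's inequality gives $\mathbb EZ=O(\sqrt H)$, uniformly in $\pi$ and $P$. For both uncertainty sets,
$$Y_t\le ct+\rho\kappa+Z.$$

For the reverse bound, take the uniform policy. In the rectangular case, let every row move mass $\rho$ from a most likely successor to a least likely one. In the coupled case, take $P=\mathring P$. Every increment then has conditional mean exactly $c$, so $Y_t\ge ct-Z$.

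Put $\varphi_D(x)=\min\{D,(D-x/c)_+\}$, which is $(1/c)$-Lipschitz. The sum $\sum_{t<D}\min\{1,e^{ct-x}\}$ is within $3$ of $\varphi_D(x)$. Indeed, the number of terms equal to one is within $1$ of $\varphi_D(x)$, and the other terms sum to at most $2$ because $c\ge\ln2$. Hence, uniformly in $D\le H$ and $m>0$,
$$M_D(m)=\varphi_D(\ln m)\pm O(\sqrt H).$$

Take $\delta=1/3$ and first assume $N\le\lceil e^{cH}\rceil$. Then $\lambda=O(H)$ and $d=O(\log(H+1))$. If $d\ge H$, then $H$ is bounded and the claim is trivial. Otherwise, Theorem 3(i) gives the upper bound. Theorem 4 with $K=H$ gives the lower bound, because two events of probability at least $2/3$ intersect. For larger $N$, the upper bound follows from the nesting of the intervals, and the lower bound is trivial. ∎

### A.9 Proof of Proposition 1 (Exponential separation)

Use one action, reward $r\equiv0$, and states $s_0,s_1,b,g_0,g_1$. The nominal transitions are as follows:

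- $s_0$ moves to $s_1$;
- $s_1$ moves to $b$ with probability $1-\rho$ and to $g_0$ with probability $\rho$;
- $b$ is absorbing;
- each of $g_0$ and $g_1$ moves uniformly to $\{g_0,g_1\}$.

With probability $1-\rho^n$, some simulation passes through $b$. The model that sends $s_1$ to $b$ with certainty is admissible, and its only trajectory then lies in the tree. Hence $U_n=L_n=0$.

Since $r\equiv r_{\min}=0$, we have $\mathcal{LRDB}_T(h_0)=0$, and $\mathcal{URDB}_T(h_0)$ consists only of its correction term. The first transition is certain and $r_{\max}=1$. By equations (15), (16), (18) and (20) of Massas and Indelman (2026), this term is the largest expected number of stages outside $T$ over all admissible models.

Consider the model that sends $s_1$ to $g_0$ with probability $2\rho$ and is nominal elsewhere. At distance $j$ below that first visit to $g_0$ there are $2^j$ equally likely histories, of which at most $n$ belong to $T$. Therefore
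$$\mathcal{URDB}_T(h_0)\ge2\rho\sum_{j=0}^{H-3}\bigl(1-\min\{1,n2^{-j}\}\bigr)\ge2\rho\,(H-5-\log_2n),$$
where the last step uses $\sum_{j\ge0}\min\{1,n2^{-j}\}\le\log_2n+3$. ∎
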